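# Federated Learning over Erasure Links: Exact Convergence Rate and Largest Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning (FL) with $N$ devices whose uplink packets are erased with probability $\epsilon$, where the central node reuses the last update received from each device. The local losses are convex and $L$-smooth, and only their average is $\mu$-strongly convex. Shirvanimoghaddam *et al.* gave an $O(1/t)$ bound on the time-averaged error for $\epsilon\le\mu/(2L)$ and learning rate $1/L$. Analyses of the Finito/MISO method give linear rates without matching lower bounds. For every $\epsilon<1$, and for an explicit range of learning rates starting at $1/L$, we prove that the mean-square error contracts by a factor given by a root of a cubic. Quadratic losses attain this factor whenever $N\mu/L$ is an integer or a rational number in $[2,N-2]$. We also prove that, if at least two packets arrive per round on average, the algorithm converges in mean square for all such losses if and only if the learning rate is below $\frac{2(N+\epsilon)}{(N(1-\epsilon)+2\epsilon)L}$.

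## I. Introduction

In federated learning (FL), devices train a common model by exchanging parameters with a central node (CN) while their data stay local [2]. In Internet of things networks the uplink is often unreliable, so the CN must aggregate without some of the local updates. A simple remedy is to store the latest update of every device and to use it until a newer one arrives.

Shirvanimoghaddam, Salari, Gao and Guha [1] analyzed this remedy over packet erasure channels. For learning rate $\eta=1/L$ and erasure probability $\epsilon\le\mu/(2L)$, their Theorem 1 bounds the time average of the squared distance to the optimum by $O(1/t)$. Their argument treats every reused update as one round old and replaces the number of erasures by its mean.

Stronger guarantees follow from the optimization literature, because the algorithm is a minibatch form of Finito/MISO [3], [4]. General update patterns are treated in [5], [6], with learning rates of order $1/L$ and linear rates for strongly convex local losses. Sufficient conditions based on matrix inequalities are given in [7].

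The strongest earlier result that we know under the assumptions of [1] is due to Qian *et al.* [8, Th. 5.3]. If the global loss is $L_F$-smooth, their theorem applied to erasure links uses the learning rate

$$\eta_Q=\frac{1}{(1-\epsilon)L_F+6\epsilon L/N}$$

and gives a contraction factor no smaller than $1-(1-\epsilon)\eta_Q\mu/2$.

Related work concerns other algorithms. Missing updates are replaced by the global model in [9] and by stored gradients in [10]. Step sizes for stored-gradient methods are studied in [11], and the exact mean-square threshold of linearized stochastic gradient descent is found in [12].

In this paper, we give sharp answers to two questions: how fast the algorithm converges in the worst case, and how large its learning rate may be. Theorem 1 gives a contraction factor for the last iterate, together with losses that attain it. Theorem 2 gives the counterpart, for erasure links, of the classical condition $\eta<2/L$. Both theorems hold for finite $N$, non-quadratic losses and stored updates of unbounded age.

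Section II describes the model. Section III states the results, and Section IV compares them with earlier bounds. Section V concludes, and the appendices contain the main proofs.

## II. System Model

There are $N\ge2$ devices with datasets of equal size. Device $i$ has a convex and $L$-smooth loss $F_i:\mathbb R^d\to\mathbb R$. The global loss $F=\frac1N\sum_iF_i$ is $\mu$-strongly convex and $L_F$-smooth, where $0<\mu\le L_F\le L$ and $\mu<L$. One may always take $L_F=L$.

Strong convexity is equivalent here to the hypothesis $\|\nabla F(x)-\nabla F(y)\|\ge\mu\|x-y\|$ of [1]. Indeed, both say that the Hessian, which exists almost everywhere, is at least $\mu I$. Let $w^*$ be the minimizer of $F$.

### A. Federated learning without errors

In round $t\ge1$, device $i$ receives the global parameter $w^{(t-1)}$ and sends

$$w_i^{(t)}=w^{(t-1)}-\eta\nabla F_i(w^{(t-1)}).\tag{1}$$

If all packets arrive, their average is a gradient descent (GD) step on $F$.

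### B. Federated learning with erasures and reuse of old updates

As in [1], the downlink and the first round are error-free. In later rounds, each packet is erased with probability $\epsilon\in(0,1)$, independently across devices and rounds. With $\mathcal S(t)$ the set of devices heard in round $t$, the CN computes

$$z_i^{(t)}=\begin{cases}w_i^{(t)},&i\in\mathcal S(t),\\ z_i^{(t-1)},&i\notin\mathcal S(t),\end{cases}\qquad w^{(t)}=\frac1N\sum_{i=1}^Nz_i^{(t)}.\tag{2}$$

We write $\delta_t=\|w^{(t)}-w^*\|^2$ and

$$p=1-\epsilon,\quad \omega=\epsilon/N,\quad \Omega=1+\omega,\quad m=\eta\mu,\quad u=\omega(\eta L-1).$$

## III. Performance Analysis of the FL Algorithm with Reuse of Old Updates

Every convex and $L$-smooth function $f$ satisfies [13, Th. 2.1.5]

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac{1}{2L}\|\nabla f(y)-\nabla f(x)\|^2,\tag{3}$$

$$\|\nabla f(y)-\nabla f(x)\|^2\le L\langle\nabla f(y)-\nabla f(x),y-x\rangle.\tag{4}$$

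Multiplying all losses by a constant and dividing $\eta$ by it does not change (2). In the lemmas and proofs we therefore take $L=1$ and put $\theta=\eta-1$, so that $u=\omega\theta$.

Define

$$f_i(x)=F_i(w^*+x)-F_i(w^*)-\langle\nabla F_i(w^*),x\rangle,$$

and let $f$ be the average of the $f_i$. Averages over devices are denoted by $\operatorname{av}_i$ or by a bar.

After round $t$, let $x=w^{(t)}-w^*$, and let $w^*+\phi_i$ be the global parameter from which $z_i^{(t)}$ was computed. Put $g_i=\nabla f_i(x)$ and $h_i=\nabla f_i(\phi_i)$. Since $\nabla F(w^*)=0$,

$$x=\bar\phi-\eta\bar h.\tag{5}$$

The *state* $(\phi_1,\dots,\phi_N)$ is a Markov chain: in the next round, each $\phi_i$ is independently replaced by $x$ with probability $p$. For a function $B$ of the state, $B_t$ is its value after round $t$, and $\mathbb EB^+$ is its expected next value given the current state. We use

$$X=\|x\|^2,\quad M=\operatorname{av}_i\|\phi_i\|^2,\quad Y=\operatorname{av}_i\big(\langle h_i,\phi_i\rangle-f_i(\phi_i)\big),$$

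$$a=\langle\bar g,x\rangle,\quad s=\|\bar g\|^2,\quad c=\langle\bar h,x\rangle,\quad Q=\operatorname{av}_i\|g_i-h_i\|^2,$$

$$\Phi=\operatorname{av}_i\|x-\phi_i\|^2=M-X-2\eta c,\qquad D=f(x)+Y-c.$$

Thus $X_t=\delta_t$ and $M_1=\delta_0$.

**Lemma 1.** *Let $\eta\ge1$ and $\Delta_i=(x-\phi_i)-\eta(g_i-h_i)$. Then*

$$Q\le2D,\qquad \operatorname{av}_i\|\Delta_i\|^2\le\Phi-2\eta D+\eta\theta Q,\qquad \operatorname{av}_i\langle\Delta_i,g_i-h_i\rangle\ge-2\theta D.$$

*Proof.* Let $P=\operatorname{av}_i\langle g_i-h_i,x-\phi_i\rangle$. Applying (3) to $f_i$ at $x$ and $\phi_i$, in both orders, gives $Q\le2D$ and $P\ge D+Q/2$. Substitute these in the two averages, which equal $\Phi-2\eta P+\eta^2Q$ and $P-\eta Q$. ∎

**Lemma 2.** *For maps $\psi_i$, let $T=\operatorname{av}_i\psi_i(\phi_i)$ and $\bar\psi=\operatorname{av}_i\psi_i(x)$. Define $T'$ and $\bar\psi'$ in the same way from maps $\psi_i'$, and let*

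$$\Xi=\operatorname{av}_i\langle\psi_i(x)-\psi_i(\phi_i),\psi'_i(x)-\psi'_i(\phi_i)\rangle.$$

*Then $\mathbb ET^+=\epsilon T+p\bar\psi$ and $\mathbb E\langle T,T'\rangle^+=\langle\epsilon T+p\bar\psi,\epsilon T'+p\bar\psi'\rangle+p\omega\,\Xi$.*

*Proof.* The next value of $T$ is $T+\frac1N\sum_i\xi_i(\psi_i(x)-\psi_i(\phi_i))$, where the $\xi_i$ are independent with mean $p$ and variance $p\epsilon$. ∎

In particular,

$$\mathbb EX^+=X-2p\eta a+p^2\eta^2s+p\omega\operatorname{av}_i\|\Delta_i\|^2,\qquad \mathbb EM^+=\epsilon M+pX.\tag{6}$$

### A. The exact convergence rate

**Theorem 1.** *Let $0<\epsilon<1$. Suppose either that $\eta=1/L$, or that $1/L<\eta<1/(2\mu)$ and*

$$\frac{p\eta(L_F+\mu)}{2}+\frac{2u}{1-2m}\le1.\tag{7}$$

*Then the equation*

$$\lambda=1-2m+pm^2+\omega\Big(\frac{1-m}{\lambda}-1-m\Big)+mu\,\frac{\lambda-1+(1+p)m+\epsilon m/\lambda}{\lambda+\epsilon m-2u}\tag{8}$$

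*has a root in $(\max\{0,1-2m\},\,1-m)$. Let $\lambda$ be the smallest such root and let $\rho=\epsilon+p\lambda$, so that $\rho<1-p\eta\mu$.*

*(a) The FL algorithm (2) satisfies*

$$\mathbb E\delta_t\le C\rho^{\,t-1}\delta_0,\qquad t\ge1,$$

*where $C$ depends only on $N$, $\epsilon$, $\eta L$ and $\eta\mu$. For $\eta=1/L$, one can take $C=1-\mu/L$.*

*(b) Suppose that $N\mu/L$ is an integer or a rational number in $[2,N-2]$. Then there are quadratic losses satisfying the assumptions, in a suitable dimension, for which $\limsup_t\rho^{-t}\mathbb E\delta_t>0$ whenever $w^{(0)}\ne w^*$.*

*Proof.* See Appendix A. ∎

For the learning rate $\eta=1/L$ of [1], we have $u=0$ and $m=\mu/L$. The factor is then

$$\rho=\epsilon+\frac p2\Big(B+\sqrt{B^2+4\omega(1-m)}\Big),\qquad B=1-2m+pm^2-\omega(1+m).$$

### B. The largest learning rate

**Theorem 2.** *Suppose that $N(1-\epsilon)\ge\min\{2,5\epsilon^2\}$, and let*

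$$\eta^*=\frac{2(N+\epsilon)}{\big(N(1-\epsilon)+2\epsilon\big)L}.$$

*(a) If $0<\eta<\eta^*$, then $\mathbb E\delta_t\le C\varrho^{\,t}\delta_0$, where $C$ and $\varrho<1$ depend only on $N$, $\epsilon$, $\eta L$ and $\eta\mu$.*

*(b) If $\eta\ge\eta^*$, $F_i(w)=\frac L2\|w\|^2$ for all $i$, and $w^{(0)}\neq0$, then $\mathbb E\delta_t$ does not tend to zero.*

*Proof.* See Appendix B. ∎

The same estimates give a complementary result that holds for every $\epsilon$.

**Proposition 1.** *Let $\gamma>0$ solve $(1+\epsilon)\gamma(1+\epsilon\gamma)=2\Omega(1+2\omega)$, and let $q=2+(1+\epsilon)\gamma/\Omega$. Then $2\Omega\le q\le4$, and $\mathbb E\delta_t$ tends to zero geometrically whenever*

$$0<\eta<\frac{2\Omega+\omega q}{pL_F+\omega qL}.\tag{9}$$

*For $L_F=L/N$, the right side equals $N\gamma/L$. For each $\eta\ge N\gamma/L$, mean-square convergence fails for some losses satisfying the assumptions with $L_F=L/N$ and some $\mu>0$.*

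*Proof.* See Appendix C. ∎

Several tools in the proofs are borrowed. Potentials containing the stored linearizations go back to [3], [4]. The use of (3) between pairs of iterates to obtain exact rates follows [14]. The continuation argument in Appendix B is adapted from [15]. Decompositions of scalar matrices into sums of projections are studied in [16], and we include a short construction for the case we need.

## IV. Results and Discussion

Theorem 1 removes the restriction $\epsilon\le\mu/(2L)$ of [1] and replaces the $O(1/t)$ bound on the time average by a geometric bound on the last iterate.

The idealized recursion of [1], in which a missing update is always replaced by that of the previous round, is easier to handle than (2). For $\eta=1/L$, inequality (4) gives $\operatorname{av}_i\|x-\eta\nabla f_i(x)\|^2\le(1-\mu/L)\|x\|^2$. Jensen's inequality then yields $\mathbb E\delta_{t+1}\le(1-\mu/L)(p\,\mathbb E\delta_t+\epsilon\,\mathbb E\delta_{t-1})$. Hence that recursion also converges geometrically for every $\epsilon$.

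We next compare with [8]. Whenever $1/L\le\eta_Q\le1/(3\mu)$, Theorem 1 applies at $\eta_Q$, and $1-\rho$ is more than twice the value guaranteed there. The bound (9) always exceeds $2\eta_Q$, and so does $\eta^*$ when $L_F=L$.

The table evaluates the formulas for $N=10$, $\epsilon=0.5$, $\mu=L/10$ and $L_F=L$. For these losses, the theorem of [1] would require $\epsilon\le0.05$.

| $\eta L$ | Factor in [8, Th. 5.3] | Exact worst-case factor |
|---|---|---|
| $1$ | – | $0.903$ |
| $1.25=\eta_QL$ | $0.969$ | $0.880$ |
| $2.5$ | – | $0.772$ |
| $3.5=\eta^*L$ | – | no convergence |

A larger learning rate can compensate for erasures. Fix $\epsilon$, assume $4\mu<p(L+\mu)$, and let $N\to\infty$. Then (7) allows $\eta$ to approach $2/(p(L+\mu))$, and $\rho$ approaches $\big(\frac{L-\mu}{L+\mu}\big)^2$. This is the factor of error-free GD with its best constant learning rate.

Three cases are not settled exactly.

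1. For values of $N\mu/L$ not covered by Theorem 1(b), we do not claim that $\rho$ is attained. The losses $F_i(w)=\frac\mu2\|w\|^2$ give $\mathbb Ew^{(t+1)}=(1-pm)\mathbb Ew^{(t)}$, so the worst-case factor lies in $[(1-pm)^2,\rho]$. For $\eta=1/L$ and $m<1/2$, this interval has length at most $2p\omega m^2/(1-2m)$, by (8).
2. For learning rates below $\eta^*$ that Theorem 1 does not cover, we obtain geometric convergence but not the exact factor.
3. For $N(1-\epsilon)<\min\{2,5\epsilon^2\}$ and $L_F=L$, we only locate the threshold between the right side of (9) and $\min\{\eta^*,N\gamma/L\}$. The ratio of these bounds is at most $(p+\omega q)/\max\{p+2\omega,\omega q\}\le3/2$.

Some restriction on $\epsilon$ is necessary in Theorem 2. As $\epsilon\to1$, $\eta^*L$ tends to $N+1$, while $N\gamma$ tends to a smaller limit.

## V. Conclusions

We analyzed FL over packet erasure channels when the CN reuses the last received update of each device. We obtained a contraction factor that is valid for every erasure probability, and showed that it is attained when $N\mu/L$ is an integer or a rational number in $[2,N-2]$. We also determined the exact learning-rate threshold when at least two packets arrive per round on average. The exact threshold for the remaining erasure probabilities is open.

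## Appendix A: Proof of Theorem 1

Put $r=1-pm$ and $A=p\eta(L_F+\mu)/2$. Let $\zeta=2u/(1-2m)$ if $\eta>1$, and $\zeta=0$ if $\eta=1$. In both cases $pm\le A\le1-\zeta$.

**Step 1: The root.** For positive $\lambda\in[1-2m,1-m]$, define

$$\kappa=1/\lambda,\qquad \ell=\lambda+\epsilon m,\qquad y=\frac{2u}{\ell-2u},\qquad \nu=u(1+y)-\omega.$$

If $\eta=1$, then $u=y=0$. Otherwise,

$$\ell-2u\ge(1-2m)(1-\zeta)+\epsilon m\ge(1-2m)(A+\epsilon m)>0.$$

In both cases $\kappa\ge1$, $y\ge0$ and

$$y\ell=2u(1+y),\qquad 2u\kappa\le\zeta,\qquad my\le(A+\epsilon m)y\le\zeta<1.\tag{10}$$

The right side of (8) equals

$$\Psi(\lambda)=1-2m+pm^2+\omega(\kappa-1)+m\big[\nu(\kappa+1)-yr\big].$$

At $\lambda=1-m$, we have $\Psi-\lambda=-\omega m-mr(1-\kappa my/2)$. This is negative, since $\kappa<2$ there whenever $y>0$.

If $m<1/2$, then at $\lambda=1-2m$ we have $\Psi-\lambda=pm^2+2\omega\kappa m^2+\epsilon\kappa m^3y>0$. If $m\ge1/2$, then $\eta=1$ and $\Psi\to\infty$ as $\lambda\downarrow0$. Thus the root exists, and we fix $\lambda$ to be this root.

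**Step 2: A contracting potential.** The function $\tilde f=f-\frac\mu2\|\cdot\|^2$ is convex, nonnegative and $(L_F-\mu)$-smooth. Let

$$R=\operatorname{av}_i\tilde f(\phi_i),\qquad e_1=f(x)-\tfrac\mu2X,\qquad e_2=a-f(x)-\tfrac\mu2X.$$

All three are nonnegative. Define

$$V=X+\omega\kappa M+2\eta\kappa\nu Y+\eta y(\epsilon\kappa R-c).$$

We show that $\mathbb EV^+\le\rho V$. By (6) and Lemma 1,

$$\mathbb EX^+\le X-2p\eta a+p^2\eta^2s+p\omega(M-X)+2p\eta(u-\omega)(f(x)+Y)-2p\eta uc.\tag{11}$$

By convexity and (5), $R\ge\tilde f(\bar\phi)\ge e_1+\langle\bar g-\mu x,\eta\bar h\rangle$. Hence $\eta\langle\bar g,\bar h\rangle\le R-e_1+mc$. Lemmas 1 and 2 now give

$$\begin{aligned}\mathbb Ec^+&\ge\langle x-p\eta\bar g,\epsilon\bar h+p\bar g\rangle-2puD\\&\ge(\epsilon-p\epsilon m+2pu)c+pa-p^2\eta s-p\epsilon(R-e_1)-2pu(f(x)+Y).\end{aligned}\tag{12}$$

Moreover,

$$\mathbb EM^+=\epsilon M+pX,\qquad \mathbb EY^+=\epsilon Y+p(a-f(x)),\qquad \mathbb ER^+=\epsilon R+pe_1.$$

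Insert these relations, (11) and (12) into $\mathbb EV^+$. Since $\rho=\epsilon+p/\kappa$, the resulting coefficients of $M$, $Y$ and $R$ are $\rho$ times those in $V$. By (10), the coefficient of $c$ is $-\eta y(p\ell+\epsilon-p\epsilon m)=-\rho\eta y$. Therefore

$$\mathbb EV^+\le\rho(V-X)+X+p\omega(\kappa-1)X+p\eta\Gamma,$$

where

$$\Gamma=-(2+y)a+p\eta(1+y)s+2\nu f(x)+2\kappa\nu(a-f(x))+\epsilon y(\kappa-1)e_1.$$

Applying (4) to $\tilde f$ gives $s\le\mu^2X+(L_F+\mu)(e_1+e_2)$. Substitute this bound together with $f(x)=\frac\mu2X+e_1$ and $a=\mu X+e_1+e_2$. Apart from $\rho(V-X)$, the terms in $X$ add up to $(\epsilon+p\Psi(\lambda))X=\rho X$. Thus

$$\mathbb EV^+\le\rho V+p\eta(1+y)(b_1e_1+b_2e_2),$$

where, by $\nu\le u(1+y)$ and $y/(1+y)=2u/\ell$,

$$b_1\le-2+2A+2u+\frac{2u\,(1+\epsilon(\kappa-1))}{\ell},\qquad b_2\le-2+2A+2u\kappa+\frac{2u}{\ell}.$$

We have $1/\ell\le\kappa$. Also, $\lambda\ge1-2m$ means $m\ge(\kappa-1)/(2\kappa)$, so

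$$(2\kappa-1)\ell\ge1+\frac{\kappa-1}{\kappa}+\epsilon(\kappa-1)-\frac{\epsilon(\kappa-1)}{2\kappa}\ge1+\epsilon(\kappa-1).$$

Hence $b_1,b_2\le-2+2A+4u\kappa\le-2+2A+2\zeta\le0$. This proves $\mathbb EV^+\le\rho V$.

**Step 3: The potential controls the error.** We show that $V\ge(1-\zeta)X$. With $\pi=\eta y$,

$$V=X+\omega\kappa(M-2Y)+(\kappa\ell\pi-2u\kappa)Y+\pi\epsilon\kappa R-\pi c.$$

By (3), $\|h_i\|^2\le2f_i(\phi_i)$. Consequently,

$$M-2Y\ge\operatorname{av}_i\|\phi_i-h_i\|^2\ge\|x+\theta\bar h\|^2\ge2\theta\max\{c,0\}.\tag{13}$$

Convexity of the $f_i$ gives

$$Y\ge\langle\bar h,v\rangle-f(v)\quad\text{for all }v,\tag{14}$$

and in particular $Y\ge0$. Also $\kappa\ell\pi=2u\kappa\eta(1+y)\ge2u\kappa$. It follows that $V\ge X$ if $c\le0$ or $\pi\le2u\kappa$.

In the remaining case, $\kappa\ell\ge1$ and $\kappa\ge1$ give

$$V\ge X+(\pi-2u\kappa)(Y-c+\epsilon R).$$

Taking $v=x$ in (14) gives $Y-c\ge-L_FX/2$. Taking $v=\bar\phi$ gives

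$$Y-c\ge\eta\|\bar h\|^2-R-\tfrac\mu2\|x+\eta\bar h\|^2\ge-R-\mu X,$$

because $m\le1$. Averaging the two bounds with weights $p$ and $\epsilon$ yields $Y-c+\epsilon R\ge-(pL_F/2+\epsilon\mu)X$. By (10),

$$V\ge X-y(A+\epsilon m)X\ge(1-\zeta)X.$$

**Step 4: Part (a).** Steps 2 and 3 give $\mathbb EX_t\le\rho^{t-1}V_1/(1-\zeta)$ from any initial state. By smoothness, $|V|$ is at most a constant times $M$. Since $M_1=\delta_0$, part (a) follows.

For $\eta=1$, we have $V=X+\omega\kappa(M-2Y)$, and (13) gives $X\le M-2Y$. Therefore

$$(1+\omega\kappa)X\le V\le(1+\omega\kappa)(M-2Y).$$

After round 1 all $\phi_i$ are equal, so strong convexity gives $2Y_1\ge\mu\delta_0$. Hence one can take $C=1-\mu$.

**Step 5: Part (b).** Let $f_i(x)=\frac12\langle x,P_ix\rangle$, where the $P_i$ are orthogonal projections with $\sum_iP_i=N\mu I$. Then (3) is an equality for each $f_i$. Moreover, $R=e_1=e_2=0$ and $\bar g=\mu x$. So Lemma 1, (11), (12) and the bound on $s$ are equalities, and

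$$\mathbb EV^+=(\epsilon+p\lambda)V.\tag{15}$$

This identity is algebraic. It holds for every $\eta\ge1$ and every nonzero root of (8) with $\ell\ne2u$, whether or not (7) holds. Direct evaluation gives

$$V_1=\big[(1-m)^2+\omega\kappa(1-m)+my(\kappa\ell/2-1+m)\big]\delta_0.\tag{16}$$

For the root in the theorem, the bracket is positive if $y=0$. Otherwise $m<1/2$, and by (10) the bracket is at least $(1-m)^2-(\frac12-m)>0$.

If $\rho^{-t}\mathbb EX_t$ tended to zero, so would $\rho^{-t}\mathbb EM_t$, by (6) and $\rho>\epsilon$. This contradicts $\mathbb EV_t=\rho^{t-1}V_1$ with $V_1>0$.

It remains to construct the projections. If $N\mu$ is an integer, take $N\mu$ identity matrices and let the other $P_i$ be zero.

Otherwise, write $N\mu=n+j/d$ with $d$ even, $0<j<d$ and $2\le n\le N-3$. Index the coordinates of $\mathbb R^d$ by the odd multiples $v$ of $1/(2d)$ modulo 1. Let $[v]$ be the representative of $v$ in $(-\frac12,\frac12)$, which exists and is nonzero.

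The index set is invariant under $v\mapsto-v$ and $v\mapsto j/d-v$. Hence each of the matrices $\operatorname{diag}(1+[v])$ and $\operatorname{diag}(1+[j/d-v])$ splits into blocks $\operatorname{diag}(1+\beta,1-\beta)$. Such a block is the sum of the projections onto the two unit vectors

$$\Big(\sqrt{(1+\beta)/2},\ \pm\sqrt{(1-\beta)/2}\Big).$$

So each of the two matrices is a sum of two projections. Every diagonal entry of their sum is $2+j/d$ or $1+j/d$, and adding a fifth, diagonal projection gives $(2+j/d)I$. Complete the family with $n-2$ identity matrices and $N-n-3$ zero matrices. ∎

## Appendix B: Proof of Theorem 2

We first prove (a). Let $\tau=\eta/\eta^*<1$, and multiply the original losses by $\tau/L$. The $f_i$ are then $\tau$-smooth, hence 1-smooth, and the learning rate becomes

$$\eta=\frac{2\Omega}{p+2\omega}>1.\tag{17}$$

We still write $\mu$ for the strong convexity constant. Steps 1–3 use only $\eta>1$ and not the value (17).

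**Step 1: Reduction to an a priori bound.** Call the losses *stable* if $\sum_t\mathbb EM_t<\infty$ from every initial state. Steps 2–5 show that all stable, convex, $\tau$-smooth losses satisfy

$$\sum_{t\ge1}\mathbb Ea_t\le CM_1,\tag{18}$$

where $C$ is independent of the losses and of the initial state. We now show that this suffices.

Consider the losses $\vartheta f_i$ for $\vartheta\in[1/\eta,1]$. They are stable for $\vartheta=1/\eta$, by Appendix A with learning rate 1.

Suppose that they are stable for some $\vartheta$. We have $a\ge\vartheta\mu X$, and (6) gives $\sum_t\mathbb EM_t=M_1/p+\sum_t\mathbb EX_t$. By (18), the function $J=\sum_t\mathbb EM_t$ of the initial state satisfies $M\le J\le C_0M$, with $C_0$ independent of $\vartheta$. Since $\mathbb EJ^+=J-M\le(1-1/C_0)J$,

$$\mathbb EM_t\le C_0(1-1/C_0)^{t-1}M_1.\tag{19}$$

Choose $t_0$ such that the right side is at most $M_1/4$ at $t=t_0$. For each erasure pattern, the state after round $t_0$ results from finitely many Lipschitz maps that fix the origin. By induction on the round, replacing $\vartheta$ by $\vartheta'$ moves this state by at most $C_1|\vartheta-\vartheta'|\sqrt{M_1}$ in the norm $\sqrt M$. Here $C_1$ depends only on $t_0$, $N$ and $\eta$.

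If $|\vartheta-\vartheta'|\le1/(4C_1)$, the losses $\vartheta'f_i$ therefore satisfy $\mathbb EM_{t_0}\le\frac9{16}M_1$ from every state. By the Markov property, they are stable. Finitely many such steps reach $\vartheta=1$. Then (19) and $X\le(1+\eta)^2M$ prove (a).

**Step 2: Two balance inequalities.** Assume stability. Through Step 5, each scalar function of the state stands for the sum over $t\ge1$ of its expectation. We write $\lesssim$ and $\approx$ for inequality and equality up to an error of at most $CM_1$, where $C$ is independent of the losses and of the initial state.

If a function of the state is bounded in absolute value by a multiple of $M$, its expected increments sum to minus its initial value. Lemma 2 thus gives

$$\operatorname{av}_i\psi_i(\phi_i)\approx\operatorname{av}_i\psi_i(x)\tag{20}$$

for scalar maps with $|\psi_i(v)|\le C\|v\|^2$. For vector maps bounded by $C\|v\|$, it gives

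$$(1+\epsilon)\langle T,T'\rangle\approx\epsilon\langle T,\bar\psi'\rangle+\epsilon\langle\bar\psi,T'\rangle+p\langle\bar\psi,\bar\psi'\rangle+\omega\,\Xi.\tag{21}$$

By (20), $\Phi\approx-2\eta c$ and $D\approx a-c$. Summing (6) gives $2\eta a\approx p\eta^2s+\omega\operatorname{av}_i\|\Delta_i\|^2$. Lemma 1 gives $\operatorname{av}_i\|\Delta_i\|^2\lesssim-2\eta a+\eta\theta Q$. Hence

$$2\Omega a\lesssim p\eta s+uQ.\tag{22}$$

Let $k=\langle\bar g,\bar h\rangle$. Apply (21) first with $T=T'=\bar\phi=x+\eta\bar h$ and then with $T=T'=\bar h$:

$$-2\Omega c\approx(1+\epsilon)\eta\|\bar h\|^2\approx2\epsilon\eta k+p\eta s+\omega\eta Q.$$

Define $Z=\operatorname{av}_{i,j}\|\nabla f_j(x)-\nabla f_j(\phi_i)\|^2$. Apply (3) to $f_j$ at $x$ and $\phi_i$, and average over all pairs $(i,j)$. This gives $\operatorname{av}_if(\phi_i)-f(x)-\eta k\ge Z/2$, so by (20),

$$2\eta k\lesssim-Z.\tag{23}$$

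Combining the last two displays with $Q\le2D\approx2a-2c$ and $\Omega-\omega\eta=1-u$, we obtain

$$(1-u)Q+\epsilon Z\lesssim2\Omega a+p\eta s.\tag{24}$$

**Step 3: An inequality that does not use convexity.** Let $G=\operatorname{av}_j\|g_j\|^2$, so that $G\le a$ by (4). Let $n_j=\operatorname{av}_i\nabla f_j(\phi_i)$. In this step, all norms and inner products are also averaged over $j$. By (20),

$$\|h_j\|^2\approx G,\qquad\langle g_j,h_j\rangle\approx G-Q/2,\qquad\langle g_j,n_j\rangle\approx G-Z/2.$$

The vector $n_j$ has the form $T$, with $\psi_i=\nabla f_j$. So does $h_j$, with $\psi_i=N\mathbf 1_{\{i=j\}}\nabla f_j$. By (21),

$$(1+\epsilon)\|n_j\|^2\approx(1+\epsilon)G-(\epsilon-\omega)Z,$$

$$(1+\epsilon)\langle h_j,n_j\rangle\approx(1+\epsilon)G-\tfrac\epsilon2(Q+Z)+\omega Q.$$

For fixed $\beta>0$, expanding $(1+\epsilon)\|g_j-n_j+\beta h_j\|^2\ge0$ now gives

$$\beta(1+2\omega)Q\lesssim(\Omega+\epsilon\beta)Z+(1+\epsilon)\beta^2G.\tag{25}$$

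Define $Q'$, $Z'$ and $G'$ as $Q$, $Z$ and $G$, with $\nabla f_j-\nabla f$ in place of $\nabla f_j$. The derivation of (25) used only (20) and (21), so (25) also holds for the primed quantities. Furthermore,

$$G'=G-s\le a-s,\qquad Z-Z'=\operatorname{av}_i\|\nabla f(x)-\nabla f(\phi_i)\|^2=:\bar Z.$$

**Step 4: An inequality that is tight for identical devices.** By (17),

$$p\eta=2(1-u),\qquad1+\epsilon\eta=\theta(1+2\omega),\qquad1+\epsilon+p\theta^2=2\theta(\Omega-u).\tag{26}$$

Put

$$\tilde Q=Q-\frac{2\eta}{\theta}s,\qquad\tilde Z=Z-\frac{2\eta}{\theta}s,\qquad e=2\Omega(a-s).$$

By (4), $s\le\tau a$, so $e\ge2\Omega(1-\tau)a\ge0$. To prove (18), it is therefore enough to show $e\lesssim0$. Inequalities (22) and (24) become

$$e\lesssim u\tilde Q,\qquad(1-u)\tilde Q+\epsilon\tilde Z\lesssim e.\tag{27}$$

Fix $K>1$ and take $\psi_i=K\nabla f_i-(K-1)\nabla f$. Then $T=K\bar h-(K-1)\bar n$ and $\bar\psi=\bar g$. With $\psi_i'=\psi_i$,

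$$\Xi=KQ-(K-1)\bar Z+K(K-1)Q'.$$

By (21),

$$0\le(1+\epsilon)\|\bar g+\theta T\|^2\approx(1+\epsilon+p\theta^2)s+2\theta(1+\epsilon\eta)\langle T,\bar g\rangle+\theta^2\omega\,\Xi.$$

By (20), $2\langle\bar g,\bar n\rangle\approx2s-\bar Z$. Together with (23), this gives

$$2\langle T,\bar g\rangle\lesssim-KZ/\eta+(K-1)(\bar Z-2s).$$

Substitute this bound, (26) and $\bar Z=Z-Z'$, and divide by $K\theta^2$. The result is

$$0\lesssim b\tilde Z+\omega\tilde Q+\Big(1-\frac1K\Big)(\omega KQ'-\Omega Z'),\qquad b=\Big(1-\frac1K\Big)\Omega-\frac{1+2\omega}{\eta}.\tag{28}$$

Here the coefficient of $s$ was collected using

$$\frac{2(\Omega-u)}{K\theta}-2(1+2\omega)\Big(1-\frac1K\Big)=-\frac{2\eta}{\theta}(b+\omega).$$

**Step 5: Choice of $K$.** Suppose that $K>1$ and $\chi\ge0$ satisfy

$$\omega KQ'-\Omega Z'\lesssim\chi e,\qquad b>0,\qquad b(1-2u)>\epsilon\omega+\epsilon u\chi.\tag{29}$$

Eliminating $\tilde Z$ between (27) and (28) gives

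$$\big(b(1-u)-\epsilon\omega\big)\tilde Q\lesssim(b+\epsilon\chi)e.$$

The coefficient on the left is positive. Since $e\lesssim u\tilde Q$, we get $\big(b(1-2u)-\epsilon\omega-\epsilon u\chi\big)e\lesssim0$, and so $e\lesssim0$. It remains to satisfy (29).

*Case $Np\ge2$.* Take $K=3/\epsilon$. The primed form of (25) with $\beta=3\Omega/N$ gives

$$\omega KQ'\lesssim\frac{1+3\omega}{1+2\omega}Z'+\frac{18\Omega}{N^2}G'\le\Omega Z'+\frac{9e}{N^2}.$$

So we may take $\chi=9/N^2$.

The hypothesis means $2\omega\le p\epsilon$, which by (17) is equivalent to $p\eta\ge1+p$. Hence

$$1-2u\ge p\ge2/N,\qquad u\le\epsilon/2,\qquad(1+2\omega)/\eta\le p.$$

It follows that $b\ge1-\epsilon/3-p=2\epsilon/3$, and

$$\epsilon\omega+\epsilon u\chi\le\frac\epsilon N\Big(\epsilon+\frac94\epsilon(1-\epsilon)\Big)\le\frac{169}{144}\cdot\frac\epsilon N<\frac43\cdot\frac\epsilon N\le b(1-2u).$$

*Case $Np\ge5\epsilon^2$.* If $N$ vectors sum to zero, each has squared norm at most $N-1$ times their mean squared norm. Since $\sum_j(\nabla f_j-\nabla f)=0$, this gives $Q'\le(N-1)Z'$.

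We may therefore take $K=\Omega/(\epsilon-\omega)$ and $\chi=0$. Then $b=1/\eta$, and

$$b(1-2u)=\frac{p-2\epsilon\omega}{2\Omega}\ge\frac{3\epsilon\omega}{2\Omega}>\epsilon\omega,$$

because $\Omega<3/2$. This completes the proof of (a).

**Step 6: Part (b).** Take $L=1$ and $f_i(x)=\frac12\|x\|^2$. Then $x=-\theta\bar\phi$ and $\operatorname{av}_i\|\Delta_i\|^2=\theta^2X+2\theta X+\theta^2M$. By (6),

$$\mathbb E(X+\omega\theta^2M)^+=X+\omega\theta^2M+p\eta(p\eta+2u-2)X.$$

The last term is nonnegative for $\eta\ge\eta^*$. Thus $\mathbb E(X_t+\omega\theta^2M_t)$ is nondecreasing and positive. If $\mathbb EX_t$ tended to zero, so would $\mathbb EM_t$ by (6), which is a contradiction. ∎

## Appendix C: Proof of Proposition 1

Put $z=\gamma(q-2)=(1+\epsilon)\gamma^2/\Omega$. The definitions of $\gamma$ and $q$ give

$$q+\epsilon z=4\Omega,\quad \gamma(1+2\omega)q=(\Omega+\epsilon\gamma)z+(1+\epsilon)\gamma^2,\quad \gamma(p+\epsilon q)=2\Omega+\omega q.\tag{30}$$

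The first identity reads $q+\epsilon\Omega(q-2)^2/(1+\epsilon)=4\Omega$. Its left side increases for $q\ge2$. It is at most $4\Omega$ at $q=2\Omega$ and at least $4\Omega$ at $q=4$. Hence $2\Omega\le q\le4$.

Let $\sigma=L_F/L$, and let $\tau<1$ be the ratio of $\eta$ to the right side of (9). After rescaling as in Appendix B, the $f_i$ are $\tau$-smooth, $f$ is $\tau\sigma$-smooth, $\eta>1$, and $p\eta\sigma+uq=2\Omega$. In particular, $0<u<1$.

By Step 1 of Appendix B, it suffices to prove (18) for stable losses with these smoothness constants. Use $s\le\tau\sigma a$, $G\le a$ and (30) in (22), in (24), and in (25) with $\beta=\gamma$:

$$p\eta\sigma(1-\tau)a\lesssim u(Q-qa),$$

$$(1-u)(Q-qa)+\epsilon(Z-za)\lesssim0,$$

$$\gamma(1+2\omega)(Q-qa)\lesssim(\Omega+\epsilon\gamma)(Z-za).$$

The last two inequalities imply $Q-qa\lesssim0$. The first then gives $a\lesssim0$, which is (18).

For $L_F=L/N$, the third identity in (30) shows that the right side of (9) is $N\gamma/L$, and that $N\gamma>1$.

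Finally, take $L=1$, $\eta=N\gamma$, $f_1(x)=\frac12\|x\|^2$, and $f_i=0$ for $i>1$. Then $m=\gamma$ and $u=\epsilon\gamma-\omega>0$. The equation defining $\gamma$ is equivalent to

$$(2\Omega-pm)(1+\epsilon m-2u)=2mu.$$

At $\lambda=1$, this says that $\ell\neq2u$ and $my=2\Omega-pm$. Therefore $\Psi(1)=1-m(2\Omega-pm)+m^2y=1$. By (15) and (16), for $\delta_0>0$,

$$\mathbb EV_t=V_1=\tfrac12(1+\epsilon)m(1+2\omega+\epsilon m)\delta_0>0\quad\text{for all }t.$$

Since $|V|$ is at most a constant times $M$, (6) shows that $\mathbb EX_t$ cannot tend to zero. For $\eta>N\gamma$, multiply $f_1$ by $N\gamma/\eta$ to obtain the same iterates. ∎
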